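# A dimension-free row selection rule for the Graphical Lasso. Lower bounds for cyclic and uniform sweeps.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard solvers for the Graphical Lasso update one row and column at a time. Since 2008, they have been reported to converge in a number of sweeps that does not depend on the dimension $p$. We show that this fails in the worst case, even when the data and the solution have bounded condition numbers. With a scalar penalty and its usual initialization, the cyclic glasso algorithm can need $p^{\Omega(1)}$ sweeps. With penalty weights in $\{0,\lambda\}$, it can need $\Omega(p)$ sweeps however the rows are permuted in each sweep, and also under uniform sampling. We then show that the reported behavior becomes a theorem if rows are sampled according to the diagonal of the inverse of the iterate. From any feasible point with optimality gap $\mathcal E_0$, the primal and dual algorithms then reach accuracy $\varepsilon$ in $O(\kappa(1+\log(\mathcal E_0/\varepsilon)+\mathcal E_0/p))$ expected sweeps, where $\kappa$ is the condition number of the solution. No spectral bound on the iterates is assumed.

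## 1 Introduction

This paper determines how the choice of rows affects the cost of block-coordinate descent on the Graphical Lasso problem

$$\min_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\sum_{i,j=1}^p\lambda_{ij}|\Theta_{ij}| \tag{1.1}$$

and on its dual

$$\min_{W\succ0}\ -\log\det W\quad\text{subject to}\quad |W_{ij}-S_{ij}|\le\lambda_{ij}\ \text{ for all } i,j. \tag{1.2}$$

Here $S$ is an empirical covariance matrix and $\lambda_{ij}=\lambda_{ji}\ge0$. The solution of (1.1) estimates the sparse precision matrix of a Gaussian graphical model.

**Row-wise solvers.** Banerjee, El Ghaoui and d'Aspremont [1] proposed to solve (1.2) by optimizing each row and column in turn. Friedman, Hastie and Tibshirani [2] turned this scheme into the glasso algorithm. Mazumder and Hastie [3] introduced its primal counterparts, P-GLasso and DP-GLasso. We call $p$ row updates a *sweep*.

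The cost of these methods is usually quoted for a fixed number of sweeps, following the empirical observation of [1] that this number does not grow with $p$. Convergence is known, and so is a local linear rate [1,4]. To our knowledge, the observation itself has been neither proved nor refuted for well-conditioned problems.

**Complexity of coordinate descent.** The general theory suggests a positive answer. On smooth, strongly convex problems with a separable penalty, uniform sampling needs a number of sweeps governed by the condition number [5,6]. On well-conditioned quadratics, the cyclic order loses only logarithmic factors [7,8]. The polynomial gap between the two orders found by Sun and Ye [9] uses ill-conditioned quadratics.

These results need curvature bounds along the whole trajectory. In (1.2) the initial gap can be of order $p$, so the level set can contain nearly singular matrices. Row-wise methods can also stall on the boundary of the semidefinite cone when there is no barrier [10]. We show that glasso can drive itself close to this boundary and stay there for a long time.

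**Reweighting.** Non-uniform weights arise when a concave penalty is replaced by its tangent majorant. Repetti and Wiaux [11] showed that a few descent steps per majorant suffice for convergence to a critical point. Lauga [12] extended this technique to block updates and to Graphical Lasso solvers. We use it in Section 3.3.

**Contributions.** We obtain three results.

1. We give a sampling rule under which the primal and dual algorithms converge globally at a dimension-free rate (Theorem 3). The rule has no tuning parameter and tolerates inexact updates. It also applies to reweighted schemes (Corollary 4).
2. For weights in $\{0,\lambda\}$, we prove that glasso can need $\Omega(p)$ sweeps under every sequence of permutations and under uniform sampling (Theorem 5).
3. For a scalar penalty and a correlation matrix $S$, we prove that cyclic glasso can need $p^{\Omega(1)}$ sweeps (Theorem 8).

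In both lower bounds, $S$ and the solution have bounded condition numbers, and our rule needs only $O(\log(p/\varepsilon))$ sweeps.

**Organization of the paper.** Section 2 collects standard facts. Section 3 analyzes the sampling rule, and Section 4 proves the lower bounds. One perturbation estimate is deferred to Appendix A.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_\infty$ for the largest absolute entry. Row $r$ of a matrix $M$ is $M_{r\cdot}$. We set $\varphi(x)=x-1-\log x\ge0$. The letters $c,C$ denote positive absolute constants. A matrix is *well conditioned* if its spectrum lies in $[c,C]$.

## 2 Optimization background

### 2.1 Duality

A diagonal penalty can be absorbed into $S$, and row updates commute with a rescaling of the variables. We therefore take $\lambda_{ii}=0$ and $S_{ii}=1$. If (1.2) is feasible, both problems have unique solutions, related by $W^*=(\Theta^*)^{-1}$ [1].

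Both problems minimize a function of the form

$$F(A)=-\log\det A+g(A),\qquad g(A)=\sum_{i,j}g_{ij}(A_{ij}),$$

with $g_{ij}$ convex. In the primal, $A=\Theta$ and $g_{ij}(x)=S_{ij}x+\lambda_{ij}|x|$. In the dual, $A=W$ and $g_{ij}$ is the indicator of an interval. We write $B=A^{-1}$ and $\mathcal E(A)=F(A)-F(A^*)$. Optimality reads $B^*\in\partial g(A^*)$.

If $A,A'\succ0$ and $\mu_i$ are the eigenvalues of $A^{-1}A'$, then

$$\log\det A'-\log\det A=\langle A^{-1},A'-A\rangle-\sum_i\varphi(\mu_i). \tag{2.1}$$

In particular, $\mathcal E(A)\ge\varphi(\mu)$ for every eigenvalue $\mu$ of $B^*A$.

### 2.2 Row updates

An *exact update* of row $i$ minimizes $F$ over row and column $i$. We denote the resulting decrease by $\delta_i(A)$. By *glasso* we mean exact dual updates started from $W^0=S$. With our convention on the diagonal, this is the usual initialization.

After an exact dual update of row $i$, the matrix $\Theta=W^{-1}$ satisfies

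$$\Theta_{ij}\ne0\ \Longrightarrow\ W_{ij}=S_{ij}+\lambda_{ij}\operatorname{sign}\Theta_{ij}. \tag{2.2}$$

## 3 Our row selection rule

### 3.1 Assumptions

**Assumption 1.** Problem (1.2) is feasible, and $F(A^0)<\infty$.

**Assumption 2.** There is $\omega\in(0,1]$ such that each update of a row $i$ decreases $F$ by at least $\omega\,\delta_i(A)$.

**Algorithm 1.** For $k=0,1,\dots$:

1. Draw $i$ with probability proportional to $2+B^k_{ii}$, where $B^k=(A^k)^{-1}$.
2. Update row and column $i$ of $A^k$ to obtain $A^{k+1}$.

After one initial inversion, $B^k$ is maintained by rank-two corrections, at a cost of $O(p^3)$ per sweep. Sampling by curvature is a classical idea [5]. Here the probabilities follow the iterate, and they account for only one factor of the curvature of a row. The analysis bounds the other factor globally.

### 3.2 Convergence analysis

We compare each update with a move of the same row towards $A^*$. For a feasible $A$, set $D=A^*-A$ and

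$$a_i=(BD)_{ii},\qquad r_i=(DBD)_{ii},\qquad v_i=a_i+\sum_j\big(g_{ij}(A_{ij})-g_{ij}(A^*_{ij})\big),\qquad U=\sum_iv_i.$$

**Proposition 1 (Global bounds).** *For every feasible $A$,*

$$\mathcal E(A)\le U,\qquad \sum_ir_i\le\|A^*\|\,U,\qquad \operatorname{tr}B\le2\operatorname{tr}B^*+\|B^*\|\,U.$$

*Proof.* We have $U=\langle B,D\rangle+g(A)-g(A^*)$, so the first bound follows from (2.1). Since $B^*\in\partial g(A^*)$ and $B-B^*=BDB^*$,

$$U\ge J:=\langle B-B^*,D\rangle=\operatorname{tr}(B^*DBD)\ge\operatorname{tr}(DBD)/\|A^*\|.$$

This is the second bound. Let $M=(A^*)^{1/2}B(A^*)^{1/2}$. The matrix $M+M^{-1}-2I$ is positive semidefinite, has trace $J$, and dominates $M-2I$. Hence $\operatorname{tr}B=\operatorname{tr}(B^*M)\le2\operatorname{tr}B^*+\|B^*\|J$. ∎

**Proposition 2 (Sufficient decrease).** *For both problems and every feasible $A$,*

$$\sum_i(2+B_{ii})\,\delta_i(A)\ge(\log2)\,U/\|A^*\|.$$

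*Proof.* Set $\tau=1/\|A^*\|$. We have $\tau\le1$, because $W^*_{ii}=1$ and $\Theta^*_{ii}\ge1$. Proposition 1 gives

$$\sum_i(2\tau v_i-\tau^2r_i)\ge\tau U. \tag{3.1}$$

Fix $i$, let $d$ be column $i$ of $D$, and let $t\in[0,1]$.

*Dual problem.* Here $d_i=0$ and $v_i=a_i$. Adding $td$ to row and column $i$ respects the box constraints. It multiplies the determinant by

$$(1+ta_i)^2-t^2B_{ii}r_i\ge1+x,\qquad x:=2ta_i-t^2B_{ii}r_i.$$

The Cauchy–Schwarz inequality gives $a_i^2\le B_{ii}r_i$, so $x\le1$. If $x>0$, the new matrix is positive definite, since its determinant is positive and its principal submatrix without $i$ is unchanged. Then $\delta_i\ge\log(1+x)\ge x\log2$. The bound $\delta_i\ge x\log 2$ is trivial if $x\le0$.

As $B_{ii}\ge1$, we may take $t=\tau/B_{ii}$. This gives $B_{ii}\delta_i\ge(\log2)(2\tau v_i-\tau^2r_i)$, and (3.1) concludes.

*Primal problem.* Let $\bar A$ be $A$ without row and column $i$. Let $z$ and $\bar d$ be column $i$ of $A$ and the vector $d$, each without its $i$-th entry. With $\gamma=1/B_{ii}=A_{ii}-z^\top\bar A^{-1}z$, the objective of the row is, up to a constant,

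$$\varphi(\gamma)+z^\top\bar A^{-1}z+2\sum_{j\ne i}g_{ij}(z_j).$$

Block inversion gives $z^\top\bar A^{-1}\bar d=d_i-\gamma a_i$ and $\bar d^\top\bar A^{-1}\bar d=r_i-\gamma a_i^2$. Replace $(\gamma,z)$ by $(1,z+t\bar d)$. By convexity of the $g_{ij}$,

$$\begin{aligned}\delta_i&\ge\varphi(\gamma)+2tv_i-t^2r_i+2(\gamma-1)ta_i+\gamma t^2a_i^2\\&\ge2tv_i-t^2r_i+\varphi(\gamma)-(\gamma-1)^2/\gamma\\&=2tv_i-t^2r_i-\varphi(B_{ii}).\end{aligned}$$

The first line with $t=0$ also gives $\delta_i\ge\varphi(1/B_{ii})$. From

$$\varphi(w)=\int_1^w\frac{s-1}{s}\,ds,\qquad\varphi(1/w)=\int_1^w\frac{s-1}{s^2}\,ds,$$

we get $\varphi(w)\le(1+w)\varphi(1/w)$. Taking $t=\tau$ yields $(2+B_{ii})\delta_i\ge2\tau v_i-\tau^2r_i$, and (3.1) concludes. ∎

The main positive result follows. Set $\kappa=\|A^*\|\|B^*\|$ and $\bar\kappa=\|A^*\|\operatorname{tr}(B^*)/p\le\kappa$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $0<\varepsilon<\mathcal E_0:=\mathcal E(A^0)$, and let $k_\varepsilon$ be the first step of Algorithm 1 with $\mathcal E(A^k)\le\varepsilon$. Then*

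$$\frac{\mathbb E\,k_\varepsilon}{p}\le\frac1\omega\left(6\bar\kappa\Big(1+\log\frac{\mathcal E_0}{\varepsilon}\Big)+2\kappa\,\frac{\mathcal E_0}{p}\right).$$

*Proof.* In both problems $\operatorname{tr}B^*\ge p$, so $\sum_i(2+B_{ii})\le4\operatorname{tr}B^*+\|B^*\|U$. Write $\mathcal E_k=\mathcal E(A^k)$. Propositions 1 and 2 give

$$\mathbb E[\mathcal E_k-\mathcal E_{k+1}\mid A^k]\ge\frac{\omega(\log2)U}{4p\bar\kappa+\kappa U}\ge\frac{\omega\,\mathcal E_k}{6p\bar\kappa+2\kappa\mathcal E_k}. \tag{3.2}$$

The function

$$\Phi(x)=\frac1\omega\int_0^x\Big(\frac{6p\bar\kappa}{\max(s,\varepsilon)}+2\kappa\Big)ds$$

is concave and nonnegative. By concavity and (3.2), $\Phi(\mathcal E_k)$ decreases by at least $1$ in conditional expectation whenever $\mathcal E_k>\varepsilon$. Hence $\mathbb E\,k_\varepsilon\le\Phi(\mathcal E_0)$. ∎

**Remark 1.** The primal start $\Theta^0=I$ has $\mathcal E_0=\log\det\Theta^*\le p\log\kappa$. By Hadamard's inequality, the dual start has $\mathcal E_0\le-\log\det S$. This is at most $p\log(1+1/\lambda)$ if the input is a correlation matrix, possibly singular, whose diagonal is penalized by $\lambda$. The number of sweeps needed to make $\mathcal E/p$ smaller than a given tolerance is thus independent of $p$.

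### 3.3 A reweighted algorithm for non-convex penalties

Let $h:[0,\infty)\to\mathbb R$ be concave, nondecreasing and differentiable, and set

$$\Psi(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle+\sum_{i\ne j}h(|\Theta_{ij}|).$$

Let $\mathcal R(\Theta)$ be the gap of $\Theta$ in Problem (1.1) with off-diagonal weights $h'(|\Theta_{ij}|)$. It vanishes exactly at the critical points of $\Psi$. As in [11,12], we do not solve these weighted problems. We run the primal Algorithm 1 and refresh the weights after every step.

**Corollary 4.** *Suppose that Assumption 2 holds, that $\Psi$ is bounded below, and that each weighted problem encountered has a solution with condition number at most $\kappa$. Then the expected number of sweeps until $\mathcal R(\Theta^k)\le\varepsilon$ is at most*

$$\frac\kappa\omega\big(\Psi(\Theta^0)-\inf\Psi\big)\Big(\frac6\varepsilon+\frac2p\Big).$$

*Proof.* Up to a constant, the weighted objective majorizes $\Psi$ and equals it at $\Theta^k$. By (3.2), each step with $\mathcal R(\Theta^k)>\varepsilon$ decreases $\Psi$ by at least $\omega\varepsilon/(6p\kappa+2\kappa\varepsilon)$ in conditional expectation. Summing over the steps gives the claim. ∎

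## 4 Lower bounds: sweeps on well-conditioned problems

### 4.1 A family of hard instances

We split the variables into groups, and write $e$ for the constant unit vector of a group. Two groups are called *hubs*. The others are paired into *cells*, indexed by $\mathsf c$. We consider symmetric matrices with the following blocks, all other blocks being zero.

- The block of a cell is $\Sigma_{\mathsf c}=\begin{pmatrix}I&X_{\mathsf c}\\X_{\mathsf c}^\top&I\end{pmatrix}$, with $\|X_{\mathsf c}\|\le3/4$.
- The block of each hub is $I-\zeta ee^\top$, with $\zeta\in[0,1)$.
- The block between hub $j$ and group $l$ of a cell is $(V_{\mathsf c})_{jl}\,ee^\top$, with $V_{\mathsf c}\in\mathbb R^{2\times2}$.

With $Z=I_2\otimes e$, define the $2\times2$ matrices

$$Q_{\mathsf c}=Z^\top\Sigma_{\mathsf c}^{-1}Z,\qquad\Gamma=(1-\zeta)I-\sum_{\mathsf c}V_{\mathsf c}Q_{\mathsf c}V_{\mathsf c}^\top.$$

**Lemma 1.** *Such a matrix $W$ is positive definite if and only if $\Gamma\succ0$. In this case*

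$$\log\det W=\sum_{\mathsf c}\log\det\Sigma_{\mathsf c}+\log\det\Gamma,\qquad\|W\|\le C,\qquad c\,\lambda_{\min}(\Gamma)\le\lambda_{\min}(W)\le\lambda_{\min}(\Gamma).$$

*The block of $W^{-1}$ on a cell is $\Sigma_{\mathsf c}^{-1}+\Sigma_{\mathsf c}^{-1}ZV_{\mathsf c}^\top\Gamma^{-1}V_{\mathsf c}Z^\top\Sigma_{\mathsf c}^{-1}$.*

*Proof.* The Schur complement of the cells equals $\Gamma$ on the constant vectors of the hubs, and the identity on their orthogonal complement. Each $\Sigma_{\mathsf c}$ has its spectrum in $[1/4,2]$, so $\Gamma\succ0$ implies $\sum V_{\mathsf c}V_{\mathsf c}^\top\preceq2I$. The claims follow by block inversion. ∎

We will use $V(\alpha,\beta)=\frac1{\sqrt2}\begin{pmatrix}\sqrt\alpha&\sqrt\alpha\\\sqrt\beta&-\sqrt\beta\end{pmatrix}$. If $V_{\mathsf c}=V(\alpha,\beta)$ and $X_{\mathsf c}=t\,ee^\top$, then

$$V_{\mathsf c}Q_{\mathsf c}V_{\mathsf c}^\top=\operatorname{diag}\Big(\frac\alpha{1+t},\frac\beta{1-t}\Big). \tag{4.1}$$

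Both instances have two *driver* cells. Moving them together enlarges $\Gamma$, but each one alone can move only in proportion to the current size of $\Gamma$. The many other cells, called *reservoirs*, improve the objective by shrinking $\Gamma$. They use up what the drivers release, and so keep the drivers slow.

Adding uncorrelated variables of unit variance does not change the other updates. We use this freely to reach a given dimension.

### 4.2 Arbitrary permutations and uniform sampling

**Theorem 5.** *There is a constant $\lambda>0$ such that, for all large $p$, some instance with weights in $\{0,\lambda\}$ has the following properties.*

1. *The matrices $S$ and $W^*$ are well conditioned.*
2. *If every sweep of glasso visits each row once, in any order, then $\mathcal E\ge cp$ after $\lfloor cp\rfloor$ sweeps.*
3. *If rows are drawn independently and uniformly, the same holds with probability at least $9/10$.*

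*Proof.* Let $\theta>0$ be a small constant. Below, $C$ and the constants in $O(\theta)$ do not depend on $\theta$.

*The instance.* All groups are singletons, $\zeta=0$, and we write $X_{\mathsf c}=t_{\mathsf c}$. The entries $t_{\mathsf c}$ have weight $\lambda=\theta/4$, and all other weights are zero. Set $b'=\theta/100$. The matrix $S$ has:

- two drivers $x,y$ with matrices $V((1+\theta)b,b)$ and $V(b,(1+\theta)b)$, and $t_x=t_y=0$;
- $m$ reservoirs of type 1, with $V(b'/m,0)$ and $t_{\mathsf c}=1/2$;
- $m$ reservoirs of type 2, with $V(0,b'/m)$ and $t_{\mathsf c}=-1/2$.

By (4.1), every feasible matrix has $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$, with $0<\gamma_j\le1$. Its log-determinant is

$$\sum_{\mathsf c}\log(1-t_{\mathsf c}^2)+\log\gamma_1+\log\gamma_2. \tag{4.2}$$

A reservoir is *full* if $|t_{\mathsf c}|=1/2-\lambda$. Filling a reservoir of type $j$ lowers $\gamma_j$ by

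$$\rho_{\mathsf c}=\frac{b'}m\Big(\frac1{3/2-\lambda}-\frac1{1+|t_{\mathsf c}|}\Big).$$

Let $\rho/m$ be the initial value of $\rho_{\mathsf c}$. Then $\rho\le\theta^2/400$, and $0\le\rho_{\mathsf c}\le2\rho/m$ by convexity. We choose $b\in[1/4,1/2]$ so that initially $\gamma_1=\gamma_2=\gamma^0$, where $\gamma^0\in(0,\rho/4]$ is a constant fixed later. By Lemma 1, $S$ is well conditioned.

*The solution.* Let $W^+$ have $t_x=\lambda$, $t_y=-\lambda$ and all reservoirs full. Then

$$\gamma_j^+=\gamma^0+b\lambda\Big(\frac{1+\theta}{1+\lambda}-\frac1{1-\lambda}\Big)-\rho\ge\frac{\theta^2}{64}-\frac{\theta^2}{400}>0.$$

The reservoir terms of (4.2) are maximal at $W^+$. Hence $\gamma_1^*\gamma_2^*\ge(1-\lambda^2)^2\gamma_1^+\gamma_2^+$, and $W^*$ is well conditioned.

*Reduction to the drivers.* Stop the algorithm once $|t_x|+|t_y|\ge\rho/4$. Before that time, the drivers have raised each $\gamma_j$ by at most $\rho/4$. Therefore

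$$\frac\rho2+\gamma_j\le\sum_{\mathsf c\text{ of type }j}\rho_{\mathsf c}\le2\rho. \tag{4.3}$$

It follows that $\sum(|t_{\mathsf c}|-1/2+\lambda)\ge cm$, the sum being over reservoirs. Comparing (4.2) with its value at $W^+$ gives $\mathcal E\ge cp$ for large $p$. It remains to show that stopping takes $\Omega(m)$ sweeps.

*Single updates.* Set $\sigma=1/m$ and $P=\max(\gamma_1,\sigma)+\max(\gamma_2,\sigma)$. Hub updates change nothing.

Suppose an update leaves a reservoir of type $j$ not full. Then the derivative of (4.2) in $t=|t_{\mathsf c}|$ is nonnegative, which gives

$$\gamma_j\le\frac{b'(1-t)}{2mt(1+t)}\le\sigma.$$

We call such an update a *reset* of type $j$. In all cases a reservoir update gives

$$\gamma_j^{\rm new}\le\max(\sigma,\gamma_j-\rho_{\mathsf c}), \tag{4.4}$$

so it does not increase $P$.

For either driver, $\partial\gamma_1/\partial t=b(1+O(\theta))$ and $\partial\gamma_2/\partial t=-b(1+O(\theta))$. Since both $\gamma_j$ stay positive, a driver update satisfies

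$$|t^{\rm new}-t|\le CP,\qquad P^{\rm new}\le(1+C\theta)P+2\sigma. \tag{4.5}$$

Before stopping, it ends in the interior of $[-\lambda,\lambda]$. Stationarity of (4.2) then gives $\gamma_1/\gamma_2=1+O(\theta)$.

*Permutations.* By (4.3), every sweep completed before stopping contains a reset of each type. Pick one of each. If no driver update separates them, then $P=2\sigma$ after the second. Otherwise, let $P'$ be the value of $P$ after the last driver update preceding the second reset. At that time both $\gamma_j$ are at most $(1/2+C\theta)P'$. After the second reset we thus have $P\le(1/2+C\theta)P'+2\sigma$.

A sweep contains four driver updates. For small $\theta$ we conclude that $P_{\rm end}\le\frac34P_{\rm start}+C\sigma$. By (4.5), the total movement of the drivers in $T\ge1$ sweeps, up to and including the stopping step, is at most

$$C(\gamma^0+T/m). \tag{4.6}$$

*Uniform sampling.* Each cell is drawn with probability $2/p$. By (4.3) and (4.4), drawing a reservoir of type $j$ lowers $P$ by at least

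$$\min\big(\rho_{\mathsf c},(\gamma_j-\sigma)_+\big)\ge\rho_{\mathsf c}(\gamma_j-\sigma)_+/(2\rho).$$

Before stopping, the conditional expected change of $P$ is therefore at most

$$\frac4p(C\theta P+2\sigma)-\frac{P-2\sigma}{2p}\le\frac{9\sigma-P/4}p.$$

Summing over at most $Tp$ steps gives $\frac1p\mathbb E\sum_kP_k\le C(\gamma^0+T/m)$. By (4.5), the bound (4.6) holds in expectation.

Finally, choose $\gamma^0$ and $T/m$ to be constants so small that (4.6) is at most $\rho/40$. This proves item 2, and Markov's inequality proves item 3. ∎

### 4.3 Cyclic sweeps with a scalar penalty

With a scalar penalty, every off-diagonal entry can move. We will hold the unwanted ones at an endpoint of their interval by a perturbation whose entries are large but whose operator norm is negligible. This requires large groups, and $\Gamma$ will no longer stay diagonal.

**The instance.** Let $T$ be a large integer, and set

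$$L=\tfrac1{10},\quad m=6T^{12},\quad K=T^{k_1},\quad n=\lfloor NT^{-7}\rfloor,\quad\lambda=L/N,\quad\ell=\lambda n,$$

where $N$ is the power of $4$ in $[T^{k_2},4T^{k_2})$. The constant $k_1$ is fixed below, and $k_2$ is fixed last. We write $a\lesssim a'$ if $a\le T^Ca'$ with $C$ independent of $k_2$. A quantity $\lesssim N^{-1/4}$ can thus be made smaller than any prescribed power of $1/T$. The symbol $o(1)$ refers to $T\to\infty$.

Let $u_1,u_2,u_3\in\mathbb R^2$ be the unit vectors at angles $0,\pi/3,2\pi/3$. Define a matrix $W_0^\flat$ of the form of Section 4.1 as follows.

- The hubs have size $N$, and $\zeta=L/2$.
- The drivers $x,y$ have groups of size $N$, matrices $V(2b,b)$ and $V(b,2b)$, and $X=0$.
- There are $m$ reservoirs, with groups of size $n$ and $X=ee^\top/2$. Each has $V=u\,(1,1)/\sqrt{2m}$, where each direction $u\in\{u_1,u_2,u_3\}$ is used $m/3$ times.

Then $\Gamma=(1-L/2-3b-1/3)I$. We choose $b$, close to $1/5$, so that $\Gamma=I/(3m)$.

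A *batch* consists of $T^{10}$ reservoirs with the same direction. A *round* consists of three batches, with directions $u_1,u_2,u_3$ in this order. A *phase* consists of $T^2$ rounds. The rows are numbered in the order: hubs, first phase, driver $x$, second phase, driver $y$.

The entries of the blocks $X_{\mathsf c}$ and $X_{\mathsf c}^\top$ are called *free*. The other off-diagonal entries are called *locked*.

We now build a symmetric matrix $H$ supported on the locked entries. Start from a $p\times p$ principal submatrix of a Sylvester–Hadamard matrix of order at most $2p$. Index each hub by the vectors of $\mathbb F_4^{\log_4N}$, and replace its diagonal block by the matrix $M$ with $M_{\xi\eta}=3$ if $\xi\cdot\eta=0$ and $M_{\xi\eta}=-1$ otherwise. Then set the free and diagonal entries to zero.

The matrix $M$ is a sum of three Hadamard matrices, one for each nontrivial additive character of $\mathbb F_4$. Moreover $\operatorname{sign}M=(M-Nee^\top)/2$. Extracting a block-diagonal part does not increase the operator norm, so

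$$\|H\|\le C\sqrt p,\qquad\big\|\lambda\operatorname{sign}H+\tfrac L2\Pi\big\|\le C\lambda\sqrt p, \tag{4.7}$$

where $\Pi$ projects onto the constant vectors of the two hubs.

Let $E=-(K/N)H+E_0$, where $E_0$ is diagonal, with entries $L/(2N)$ on the hubs and $0$ elsewhere. Then $\|E\|\lesssim N^{-1/2}$ and $|E|_\infty\lesssim1/N$. The instance is

$$S=W_0^\flat+E-\lambda\operatorname{sign}H,\qquad\lambda_{ij}=\lambda\ \text{ for all }i\ne j.$$

The matrix $S$ has unit diagonal. By (4.7), it is within $o(1)$ of $W_0^\flat+\frac L2\Pi$, so it is well conditioned by Lemma 1.

**The ideal iterates.** For a feasible $W$, let $W^\flat$ agree with $W$ on the free entries and with $W_0^\flat$ elsewhere. Then

$$W=W^\flat+E+\Delta,$$

where $\Delta_{ij}=W_{ij}-S_{ij}-\lambda\operatorname{sign}H_{ij}$ on the locked entries and $\Delta_{ij}=0$ elsewhere. Set $W^\circ=W^\flat+\Delta$. The inverses of $W,W^\flat,W^\circ$ are denoted by $\Theta,\Theta^\flat,\Theta^\circ$. From now on $\Gamma$ refers to $W^\flat$, and $G=m\Gamma$.

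By Lemma 1, there is $\nu=cm^{-2}$ such that $G\succeq I/m$ implies $W^\flat\succeq4\nu I$. We have $|W^\circ-I|_\infty\le C/n$ and

$$\Theta^\circ-I=-(W^\circ-I)+(W^\circ-I)\Theta^\circ(W^\circ-I).$$

We can therefore fix $k_1\ge1$ so that

$$W^\circ\succeq\nu I\ \Longrightarrow\ |\Theta^\circ-I|_\infty\le\frac Cn+\frac{Cp}{n^2\nu}\le\frac K{2N}. \tag{4.8}$$

One step changes $W$, $W^\flat$ and $G$ by $\lesssim N^{-1/2}$ in operator norm. The next proposition, proved in Appendix A, shows that $W^\flat$ behaves almost as if the locked entries were fixed.

**Proposition 6 (Locking).** *Let $k\le Tp$, and suppose that $G\succeq I/m$ at all steps before $k$. Then the following hold up to and including step $k$.*

1. *$G\succ0$. After the first $2N$ steps, $\|W-W^\flat\|\lesssim N^{-1/4}$.*
2. *Over any time interval, $\log\det W^\flat$ decreases by at most $o(1)$.*
3. *Consider the free pairs $(r,j)$ with $|\Theta^\flat_{rj}|\ge1/N$ just after the update of row $r$. In each sweep, all but $\lesssim N^{3/2}$ of them satisfy $W_{rj}=S_{rj}+\lambda\operatorname{sign}\Theta^\flat_{rj}$ at that time.*

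**Proposition 7 (Stalling).** *During the first $T$ sweeps, $cT^{-2}I\preceq G\preceq CT\,I$.*

*Proof.* We argue by induction on the step. Since $cT^{-2}>1/m$, Proposition 6 is available up to the current step. We also show that every phase starts with

$$\det G\ge c,\qquad G\preceq CT\,I. \tag{4.9}$$

This holds initially, because $G=I/3$. Hub updates do not change $W^\flat$.

*Step 1: one reservoir.* Set $f=(e,e)/\sqrt2$, $q_{\mathsf c}=f^\top\Sigma_{\mathsf c}^{-1}f$ and $t_{\mathsf c}=e^\top X_{\mathsf c}e$. A reservoir with direction $u$ contributes $-q_{\mathsf c}uu^\top$ to $G$. Since $\|X_{\mathsf c}-ee^\top/2\|_F\le\ell$,

$$q_{\mathsf c}=\tfrac23-\tfrac49(t_{\mathsf c}-\tfrac12)+O(\ell^2),\qquad\log\det\Sigma_{\mathsf c}=\log\tfrac34-\tfrac43(t_{\mathsf c}-\tfrac12)+O(\ell^2). \tag{4.10}$$

The perturbation of $\Sigma_{\mathsf c}$ has entries at most $\ell/n$ and absolute row sums at most $\ell$. The unperturbed inverse has bounded absolute row sums. A Neumann series therefore gives $(\Sigma_{\mathsf c}^{-1})_{ij}=(-2/3+O(\ell))/n$ on the free entries, and $(\Sigma_{\mathsf c}^{-1}f)_i=(2/3+O(\ell))/\sqrt{2n}$. With $s=1/(u^\top G^{-1}u)$, Lemma 1 yields, on the free entries of this cell,

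$$n\,\Theta^\flat_{ij}=\tfrac29(1/s-3)+O\big(\ell(1+1/s)\big). \tag{4.11}$$

Set $\psi(G)=3\operatorname{tr}G-\log\det G\ge2\operatorname{tr}G$. By (4.10) and $m\ell^2=o(1)$, we have $\log\det W^\flat=\text{const}-\psi(G)+o(1)$ during a phase. Hence $\psi(G)$ increases by at most $o(1)$ over any part of a phase. By (4.9), $\psi(G)$ and $\operatorname{tr}G$ stay below $CT$ throughout the phase.

*Step 2: one batch.* During a batch, $G=G_{\rm start}+(s-s_{\rm start})uu^\top$. Let $u_\perp$ be a unit vector orthogonal to $u$. Then $G_\perp=u_\perp^\top Gu_\perp$ is constant, $\det G=sG_\perp$, and $\psi(G)=\chi(s)+\text{const}$, where $\chi(s)=3s-\log s$. We claim that

$$s\ge\tfrac12\min(s_{\rm start},\tfrac13)\ \text{ throughout},\qquad s_{\rm end}=\tfrac13+o(1). \tag{4.12}$$

The variable $s$ moves by $o(1/m)$ per step, and $\chi(s/2)-\chi(s)\ge\log2-1/2>0$ for $s\le1/3$. A violation of the first claim would thus increase $\psi$ by a constant, which is impossible.

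For the second claim, fix $\delta>0$ and suppose that $|s-1/3|>\delta$ throughout the batch. Then $s-1/3$ keeps one sign. By (4.11), so do the free entries of $\Theta^\flat$ in this batch, and they exceed $1/N$ in absolute value. By Proposition 6, all but $\lesssim N^{3/2}$ free entries of $W$ in the batch finish at the same end of their interval. With (4.10), this gives

$$\Big|\sum_{\mathsf c\in\text{batch}}(q_{\mathsf c}-\tfrac23)\Big|\ge cT^{10}\ell\ge cT^3.$$

However, each passage through the batch changes this sum by minus the change of $\operatorname{tr}G$, hence by at most $CT$. The sum is thus at most $CT^2$ in absolute value, a contradiction. So $s$ comes within $\delta$ of $1/3$, the minimizer of $\chi$, and afterwards $\chi(s)$ increases by at most $o(1)$. As $\delta$ is arbitrary, (4.12) follows.

*Step 3: the smallest eigenvalue.* By (4.12), $\det G\ge\frac12\min(\det G_{\rm start},G_\perp/3)$ during a batch. In the first batch of a phase, (4.9) gives $G_\perp\ge c/T$.

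Each later batch starts with $G\succeq u'u'^\top/4$, where $u'$ is the previous direction. It therefore has $G_\perp\ge3/16$ and ends with $\det G\ge c$. Hence $\det G\ge c/T$ throughout the phase, and $G\succeq cT^{-2}I$.

*Step 4: the end of a phase.* Fix a small constant $\delta$. If some batch of a round starts with $|s-1/3|>\delta$, then (4.12) shows that the round lowers $\psi$ by a constant. Since $0\le\psi\le CT$, this cannot happen in all $T^2$ rounds.

Consider a round where it does not happen. Each of its batches changes $G$ by at most $2\delta\,uu^\top\preceq8\delta\,G$ in the semidefinite order. At the start of that round we thus have $u_j^\top G^{-1}u_j=3+O(\delta)$ for $j=1,2,3$. The matrices $u_ju_j^\top$ span the symmetric $2\times2$ matrices, so $G^{-1}=3I+O(\delta)$. Therefore $\psi(G)\le C$ from then on, and the phase ends with

$$cI\preceq G\preceq CI. \tag{4.13}$$

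These constants do not depend on those in (4.9).

*Step 5: the drivers.* While the rows of a driver are updated,

$$G=G_{\rm start}-mV(Q-Q_{\rm start})V^\top\succ0.$$

The matrix $V^{-1}$ is bounded, so (4.13) gives $Q\preceq Q_{\rm start}+(C/m)I$. Initially $Q=I$. Summing over at most $T$ passages gives $Q\preceq(1+CT/m)I$. The diagonal entries of $Q$ are at least $1$, so $\|Q-I\|\le CT/m$. Hence $G\preceq CT\,I$.

Finally, $\|X\|_F\le L$ implies that the driver has $\log\det\Sigma\in[-C,0]$. Proposition 6 and (4.13) then give $\det G\ge c$. Thus (4.9) holds throughout the passage, and the induction is complete. ∎

**Theorem 8.** *For all large $p$, there are a well-conditioned correlation matrix $S$ and a scalar off-diagonal penalty $\lambda$ such that $W^*$ is well conditioned, and cyclic glasso has $\mathcal E\ge1$ after $\lfloor p^c\rfloor$ sweeps.*

*Proof.* The instance has at most $T^C$ variables, so we may take $T=\lfloor p^c\rfloor$.

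We first show that $W^*$ is well conditioned. Let $W_+$ have $\Delta=0$, $X_x=Lee^\top$, $X_y=-Lee^\top$, and $X_{\mathsf c}=(1/2-\ell)ee^\top$ for all reservoirs. By (4.1),

$$\Gamma\succeq\Big(3b-\frac{2b}{1+L}-\frac b{1-L}-O(\ell)\Big)I\succeq cI.$$

Hence $W_+=W_+^\flat+E$ is feasible and well conditioned. The matrix

$$\Theta_+-\Theta_+^\flat+E=-E(\Theta_+^\flat-I)-(\Theta_+-I)E\Theta_+^\flat$$

has Frobenius norm $\lesssim N^{-1/2}$. Set $Y=W^*-W_+$, which has zero diagonal and satisfies $\|Y\|_F\le2\lambda p\lesssim1$. Then $\langle\Theta_+,Y\rangle=\langle\Theta_+^\flat-E,Y\rangle+o(1)$. We split the last inner product into three parts.

- On a locked entry, $(\Theta_+^\flat-E)_{ij}$ has the sign of $H_{ij}$ by (4.8), while $H_{ij}Y_{ij}\le0$.
- On a free entry of a reservoir, $1/s=O(1/m)$. So $(\Theta_+^\flat)_{ij}<0$ by (4.11), while $Y_{ij}\ge0$.
- On a free block of a driver, $\Theta_+^\flat$ is a bounded multiple of $ee^\top$, and $Y$ has bounded Frobenius norm.

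Thus $\langle\Theta_+,Y\rangle\le C$. Since $\det W^*\ge\det W_+$, identity (2.1) gives $\varphi(\mu)\le C$ for every eigenvalue $\mu$ of $\Theta_+W^*$. So $W^*$ is well conditioned.

After $T$ sweeps, Lemma 1 and Propositions 6 and 7 give $\lambda_{\min}(W)\le CT/m+o(1)=o(1)$. The matrix $\Theta^*W$ then has an eigenvalue $\mu=o(1)$, and $\mathcal E(W)\ge\varphi(\mu)\ge1$. ∎

**Remark 2.** If the diagonal is also penalized by $\lambda$, the input $S-\lambda I$ produces the same iterates. The lower bound therefore covers the formulation of [1,2] as well.

## 5 Conclusion

Good conditioning of the data and of the solution does not bound the number of glasso sweeps. The cyclic algorithm can need polynomially many sweeps with a scalar penalty. With weights, neither reshuffling nor uniform sampling avoids a linear number. Sampling rows according to the diagonal of the inverse reduces the count on these instances to $O(\log(p/\varepsilon))$, and gives a dimension-free rate on every instance.

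Our lower bounds concern the dual algorithm, and we do not claim that they are tight. In Theorem 8 the exponent is small and $\lambda$ tends to zero with $p$. Whether cyclic sweeps can be slow for a fixed scalar $\lambda$, or for the primal algorithm, is not settled here.

## Appendix A. Proof of Proposition 6

We first derive estimates on an initial time interval during which $W^\circ\succeq2\nu I$. On this interval $W\succeq\nu I$, and (4.8) applies. The superscript $(r)$ denotes the time just after the update of row $r$ in a given sweep. Sums run over the rows of that sweep that are updated within the interval.

**The inverse follows the perturbation.** Set $R=\Theta-\Theta^\circ+E$. The resolvent identity gives

$$R=-E(\Theta^\circ-I)-(\Theta-I)E\Theta^\circ.$$

Each row of $\Theta-I=(I-W)\Theta$ has norm $\lesssim N^{-1/2}$. Each row of the second term therefore has norm $\lesssim1/N$.

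For the first term, split the sweep into $\lesssim\sqrt N$ windows of at most $\sqrt N$ consecutive steps. Within a window, $W^\circ$ changes in at most $2p\sqrt N$ entries, each by at most $2\lambda$. So $\Theta^\circ$ stays within Frobenius distance $\lesssim N^{-1/4}$ of its value $\Theta^\circ_w$ at the start of the window $w$. Hence

$$\sum_r\|E_{r\cdot}(\Theta^{\circ(r)}-I)\|^2\lesssim\sum_w\|E\|^2\|\Theta^\circ_w-I\|_F^2+\|E\|_F^2N^{-1/2}\lesssim N^{-1/2}.$$

We conclude that

$$\sum_r\|R^{(r)}_{r\cdot}\|^2\lesssim N^{-1/2}. \tag{A.1}$$

**The locked entries.** Suppose that $(r,j)$ is locked and $\Delta^{(r)}_{rj}\ne0$. Then (2.2) gives $H_{rj}\Theta^{(r)}_{rj}\le0$. Since $|H_{rj}|\ge1$, the bound (4.8) implies $|R^{(r)}_{rj}|\ge K/(2N)\ge\lambda$. As $|\Delta|_\infty\le2\lambda$, we deduce from (A.1) that

$$\sum_r\|\Delta^{(r)}_{r\cdot}\|^2\lesssim N^{-1/2}. \tag{A.2}$$

At any time, write $\Delta=\Delta'+\Delta''$, where $\Delta'$ collects the entries that have already been updated. These were last set in the current or the previous sweep, so $\|\Delta'\|_F\lesssim N^{-1/4}$ by (A.2).

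The matrix $\Delta''$ is the principal part of $-\lambda\operatorname{sign}H$ on the rows not yet visited. By (4.7), it is within $\lesssim N^{-1/2}$ of a positive semidefinite matrix that vanishes once the hubs have been visited. Therefore

$$W^\circ\succeq W^\flat-\nu I\ \text{ at all times},\qquad\|\Delta\|\lesssim N^{-1/4}\ \text{ after the first }2N\text{ steps}. \tag{A.3}$$

**Closing the induction.** At step $0$, (4.7) gives $W^\circ\succeq3\nu I$. Suppose that $W^\circ\succeq2\nu I$ up to a step $k'<k$. At step $k'$, the hypothesis on $G$ gives $W^\flat\succeq4\nu I$, and (A.3) gives $W^\circ\succeq3\nu I$. One step changes these matrices by less than $\nu$. So $W^\circ\succeq2\nu I$ and $W^\flat\succeq3\nu I$ at step $k'+1$. All the estimates thus hold up to step $k$, and item 1 follows from (A.3).

**The free entries.** We have

$$\Theta^\circ-\Theta^\flat=-\Delta\Theta^\flat-(\Theta^\circ-I)\Delta\Theta^\flat.$$

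Hub rows contain no free entries, and $E$ vanishes on the free entries. Combining (A.1), (A.2) and (A.3) yields

$$\sum_{(r,j)\text{ free}}\big(\Theta^{(r)}_{rj}-\Theta^{\flat(r)}_{rj}\big)^2\lesssim N^{-1/2}. \tag{A.4}$$

By (2.2), each exceptional pair in item 3 contributes at least $N^{-2}$ to this sum. This proves item 3.

Finally, let $\eta_{rj}$ be the change of $W_{rj}$ during the update of row $r$. By (2.2), $\Theta^{(r)}_{rj}\eta_{rj}\ge0$. By concavity, this update changes $\log\det W^\flat$ by at least

$$2\sum_{j:\,(r,j)\text{ free}}\Theta^{\flat(r)}_{rj}\eta_{rj}\ge-4\lambda\sum_{j:\,(r,j)\text{ free}}\big|\Theta^{(r)}_{rj}-\Theta^{\flat(r)}_{rj}\big|.$$

By (A.4) and the Cauchy–Schwarz inequality, the total loss over $T$ sweeps is $\lesssim T\lambda pN^{-1/4}\lesssim N^{-1/4}$. This proves item 2. ∎
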